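# Decoding Full-Order Probabilities: Approximation Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic Path Likelihood (MPL) evaluates the probability of an order of $L$ independent scores on $T$ bins in $\mathcal O(LT)$ time, but predicts by sorting means. We study how far this prediction step can be improved. Let $p^*$ be the probability of the most probable order. We give a deterministic polynomial-time decoder that attains $p^*$ within a factor $\exp(\mathcal O(\min\{L,\log(1/p^*)\}))$, independently of $T$. Unless P = NP, this exponent is optimal up to a constant, even when every score is a fair choice between two bins. Under the Gap Exponential Time Hypothesis, it remains optimal when $p^*$ is only slightly below inverse polynomial, the level at which sampling solves the problem. Under the Exponential Time Hypothesis, exact decoding of rational masses admits no $L^{o(L)}$-time algorithm, so enumerating all orders is optimal up to a constant in the exponent.

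## 1 Introduction

A distributional ranking model assigns each item a random score and thereby assigns each order a probability. Training requires the probability of an observed order. Prediction requires choosing an order. If the target is drawn from the model, the choice that maximizes exact-match accuracy is the most probable order.

MPL solves the evaluation problem for arbitrary independent bin masses through a shared-prefix recurrence (Anonymous, 2027). Its long-list experiments report exact match, and its predictions are obtained by sorting expected scores. Sorting is optimal for some restricted families, such as Gaussians with a common variance. For the distributions that MPL can represent, however, every rule that sorts by a per-item statistic can lose a factor of order $T$ on three items (Proposition 4.1). This raises the question of what an efficient decoder can achieve when it uses the distributions jointly.

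We answer this question up to constants in the exponent, under standard complexity hypotheses. The upper bound converts the MPL path posterior into a fractional packing of intervals. The lower bounds encode independent sets and subset sums in the total mass of monotonic paths.

Our main contributions are:

- A **polynomial-time decoder** whose output has probability at least $\max\{21^{-L}p^*,(p^*)^{1+C}\}$ for an absolute constant $C$ (Theorem 3.2).
- **Matching conditional lower bounds** for fair two-point scores. Approximation within $2^{L/1000}$ is NP-hard. Under Gap-ETH, the optimal loss has a transition where $p^*$ ceases to be inverse polynomial (Theorem 4.2 and Corollary 4.3).
- A **superexponential lower bound for exact decoding** under ETH, with $T=\mathcal O(L^2)$ and masses of polynomial bit length (Theorem 4.4).

## 2 Related Work

**Ordering probabilities.** Baker (2020) and Anonymous (2027) evaluate a given order by cumulative recurrences. The Full-Order Bound (FOB) keeps one ordered rectangle of the event (Tang et al., 2026). Babson et al. (2026) and Turvey (2026) study which laws on permutations arise from independent scores. Our subject is maximization over the order.

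**Most probable outputs.** Soliman & Ilyas (2009) search for probable rankings under uncertain scores using Markov chain Monte Carlo. De Castro (2026) recalls the result of Palmer, Hill and Scheding that sorting means is optimal for Gaussians with a common variance, and proves hardness for most likely Delaunay triangulations. Finding the most probable string of a probabilistic automaton or hidden Markov model is NP-hard (Casacuberta & de la Higuera, 2000; Lyngsø & Pedersen, 2002). Those reductions design the transition graph, whereas independent scores allow only the masses to be chosen. We know of no earlier hardness result, or $2^{\mathcal O(L)}$ approximation, for the most probable order of general independent scores.

**Nash welfare and rounding.** Maximizing a rectangle over both orders and cutpoints is the problem of maximizing Nash welfare with connected pieces. For a divisible resource, Arunachaleswaran et al. (2019) approximate the geometric mean within $3+o(1)$ and prove APX-hardness. This is the closest algorithmic work. Its hardness does not transfer directly, because rectangle and order probabilities can differ exponentially. Our programs use logarithmic configuration costs as in Feng & Li (2024), and our rounding follows the slot-and-matching idea of Shmoys & Tardos (1993). The new steps are the comparison with the sum over all paths and the bound in terms of $p^*$ alone. Grouping variables to obtain superexponential lower bounds follows Lokshtanov et al. (2011).

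## 3 Method

### 3.1 Score distributions and the decoding problem

The input consists of rational masses $q_j(t)\ge0$ with $\sum_tq_j(t)=1$, for $j\in[L]$ and $t\in[T]$. Let $U_j\sim q_j$ be independent, and write $q_j(I)=\sum_{t\in I}q_j(t)$. For a sequence $\sigma$ of $n$ distinct items, let

$$P(\sigma)=\mathbb P(U_{\sigma_1}<\cdots<U_{\sigma_n}).$$

For a permutation $\pi$, this is the MPL probability $P_{\pi,T}$. Logarithms are natural unless a base is shown.

**Definition 3.1** (Decoding regret). *Let $p^*=\max_\pi P(\pi)$, assumed positive, and let $\kappa=\log(1/p^*)$. The regret of an order $\pi$ is $\operatorname{Reg}(\pi)=\log(p^*/P(\pi))$.*

An instance is *tie-free* if no two items have positive mass in the same bin. In that case, $P(\pi)$ is also the continuous full-order probability of the corresponding histogram densities. All our lower bounds use tie-free instances and therefore cover both objectives.

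**Theorem 3.2** (Polynomial-time decoding). *There are an absolute constant $C$ and a deterministic polynomial-time decoder whose output $\widehat\pi$ satisfies*

$$\operatorname{Reg}(\widehat\pi)\le\min\{L\log21,\;C\kappa\}. \tag{1}$$

We construct one candidate for each term and return the more probable candidate.

### 3.2 From the path posterior to interval packings

Fix a partition of $[T]$ into intervals, called *regions*. A *placement* $(j,I)$ consists of an item and an interval inside one region with $q_j(I)>0$. Its cost is $\ell(j,I)=\log(1/q_j(I))$. A *fractional packing* of an item set $S$ gives its placements weights $x_{jI}\ge0$ such that

$$\sum_Ix_{jI}=1\quad(j\in S),\qquad \sum_{j\in S}\sum_{I\ni t}x_{jI}\le1\quad(t\in[T]). \tag{2}$$

An integral packing assigns disjoint intervals $I_j$. Their left-to-right order has probability at least $\prod_jq_j(I_j)$. Conversely, a probable order yields an inexpensive fractional packing.

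**Lemma 3.3** (Posterior packing). *Fix an order $\sigma$ of a set $S$ of $n$ items and a region $C_j$ for each $j\in S$. Let $E$ be the event that these items follow $\sigma$ and lie in their regions. If $\mathbb P(E)>0$, there is a fractional packing of $S$, placing each $j$ inside $C_j$, with*

$$\sum_{j,I}x_{jI}\ell(j,I)\le\log\frac1{\mathbb P(E)}+n\log\frac{27}4. \tag{3}$$

The proof in Appendix B.1 groups bins into at most $2n$ intervals according to posterior occupancy. A monotonic path has only exponentially many routes through these intervals, however fine the grid is.

### 3.3 Rounding by matching

The *load* of a region $A$ is $x(A)=\sum_j\sum_{I\subseteq A}x_{jI}$. A *fractional matching* of items to disjoint intervals gives each item total weight one and each interval total weight at most one.

**Lemma 3.4** (Rounding). *Given a rational fractional packing $x$, one can split the regions into intervals, called slots, in polynomial time so that the following hold.*

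1. *Every region of load at most one is a single slot.*
2. *The weights $y_{js}=\sum_Ix_{jI}\,q_j(I\cap s)/q_j(I)$ form a fractional matching of items to slots.*
3. *For every region $A$,*

$$\sum_j\sum_{s\subseteq A}y_{js}\ell(j,s)\le\sum_j\sum_{I\subseteq A}x_{jI}\ell(j,I)+x(A)\log3. \tag{4}$$

Appendix B.2 gives the proof. By integrality of bipartite matching, for any costs, a minimum-cost assignment of items to distinct slots costs no more than $y$.

The first candidate uses the single region $[T]$. We minimize $\sum x_{jI}\ell(j,I)$ subject to (2), form the slots, and compute a minimum-cost assignment. Applying Lemma 3.3 to an optimal order and then Lemma 3.4 gives

$$\log\frac1{P(\widehat\pi)}\le\kappa+L\log\frac{27}4+L\log3=\kappa+L\log\frac{81}4.$$

This proves the first bound in (1), with room for numerical rounding (Appendix A.1).

### 3.4 Adapting to the confidence of the model

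A constant loss per item is too large when $\kappa\ll L$. The second candidate charges only the items that cannot stay near the centers of their distributions.

Define the *core* $K_j=[a_j,b_j]$ by

$$a_j=\min\{t:\mathbb P(U_j\le t)>1/8\},\qquad b_j=\max\{t:\mathbb P(U_j\ge t)>1/8\}.$$

At most $1/8$ of the mass lies on each side of the core. The decoder has four steps.

1. **Select disjoint cores.** Repeatedly remove a pair of items whose cores intersect. Let $R$ be the set that remains.

2. **Choose homes.** If $r\in R$ has a bin of mass at least $1/4$, make one such bin its only *home*. This bin lies in $K_r$. Otherwise, cut $K_r$ after its shortest initial interval of mass at least $1/4$, and make both parts homes. The first part has mass below $1/2$, so every home has mass at least $1/4$. The regions are the homes, the remaining parts of these cores, and the *gaps*, meaning the maximal intervals outside all cores of $R$.

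3. **Solve a linear program.** Introduce a *paid* weight $x_{jI}\ge0$ for every placement of every item. For each home $I$ of $r$, also introduce a *free* weight $f_{rI}\ge0$, with $f_{rI}\le1/2$ if $r$ has two homes. Require $x+f$ to be a fractional packing of $[L]$, and minimize
$$\sum_{j,I}x_{jI}\bigl(1+\ell(j,I)\bigr). \tag{5}$$

4. **Round.** Apply Lemma 3.4 to $x+f$. Compute a minimum-cost assignment, where $(j,s)$ costs zero if $s$ is a home of $j$ and $1+\ell(j,s)$ otherwise. Output the order of the assigned slots.

Appendix B.3 shows that (5) has value $\mathcal O(\kappa)$ and that the output has probability $e^{-\mathcal O(\kappa)}$. The rectangle selected by the assignment may still have exponentially small mass in $L$. The proof therefore sums over paths along each run of items that stay at home.

### 3.5 Decoding with more time

Two elementary procedures help locate the lower bounds of the next section.

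**Proposition 3.5** (Sampling and block search). *Let $L\ge2$.*

*(a) With $N$ samples and polynomial work per sample, an optimal order can be found with probability at least $1-e^{-Np^*}$.*

*(b) An order of probability at least $p^*T^{-\log_2L}$ can be found in time $4^L$ times a polynomial in the input size.*

Appendix B.4 gives the proof.

## 4 Results

We bound three classes of decoders: those using per-item or pairwise summaries, those running in polynomial time, and those returning an exact optimum. Appendix A.2 states the hardness results used. The conditional bounds extend to decoders that succeed with probability $2/3$ under the randomized forms of the same hypotheses.

### 4.1 Sorting and pairwise decoders

Replacing the mean by another summary cannot give the guarantee of Theorem 3.2.

**Proposition 4.1** (Limits of summaries).

*(a) Let $T=2m+1$ with $m\ge2$. Suppose a decoder sorts by a real statistic $\phi(q_j)$, breaking ties by item index. On some tie-free three-item instance, its output has probability at most $1/m$, while $p^*\ge(m-1)/(2m)$.*

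*(b) Suppose a possibly randomized decoder sees only the probabilities $\mathbb P(U_i<U_j)$. For every $L$, on some tie-free instance its output has expected probability at most $1/L!$, while $p^*\ge2^{-L}$.*

Part (b) includes sorting by expected rank and Kemeny aggregation. Appendix B.5 gives both examples.

### 4.2 Polynomial-time decoders

A *coin instance* is a tie-free instance with $T=2L$ in which every item has mass $1/2$ on each of two bins. A *budget* is a nondecreasing positive integer function $k(L)$ computable in time polynomial in $L$.

**Theorem 4.2** (Hardness of approximation). *Finding an order of probability at least $2^{-L/1000}p^*$ is NP-hard on coin instances. Moreover, suppose a budget $k$ satisfies either of the following:*

*(a) $k(L)\ge L^\gamma$ for a fixed $\gamma>0$, and $\mathrm P\ne\mathrm{NP}$;*

*(b) $k(L)/\log L\to\infty$, and Gap-ETH holds.*

*Then no polynomial-time decoder has regret at most $c\min\{L,k(L)\}$ on all coin instances with $\kappa\le k(L)$. The constant $c>0$ does not depend on $k$.*

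The reduction in Appendix B.6 turns a graph with independence number $\alpha$ into an instance with $p^*=2^{\alpha-L}$. Combining it with Theorem 3.2 and Proposition 3.5(a) gives the following transition.

**Corollary 4.3** (Optimal regret). *Assume randomized Gap-ETH, and consider instances with $\kappa\le k(L)$ for a budget $k$. If $k(L)=\mathcal O(\log L)$, a randomized polynomial-time decoder attains zero regret with probability at least $2/3$. If $k(L)=\omega(\log L)$, the regret guarantee $\mathcal O(\min\{L,k(L)\})$ is attainable in polynomial time and is optimal up to a constant factor.*

### 4.3 Exact decoders

Applying the MPL recurrence to every order takes $\mathcal O(L!\,LT)$ operations. Many ordering problems admit a faster dynamic program over subsets, and Proposition 3.5(b) gives an approximate one here. Under ETH, no exact algorithm has comparable running time.

**Theorem 4.4** (Hardness of exact decoding). *Under ETH, no algorithm finds a most probable order in time $L^{o(L)}$ times a polynomial in the input size. This holds for tie-free instances with $T=\mathcal O(L^2)$ and masses of bit length polynomial in $L$.*

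In the construction of Appendix B.7, each competitive order encodes an assignment. Its path sum is a product of local weights times an affine function of the assignment's total weight. We tune the two factors so that their product peaks at a prescribed total.

## 5 Conclusion

Linear-time likelihood evaluation does not extend to optimal prediction. For independent bin masses, polynomial time suffices for regret $\mathcal O(\min\{L,\log(1/p^*)\})$. Standard hypotheses rule out improving this by more than a constant factor, and they rule out exact decoding in time $L^{o(L)}$.

These are worst-case statements about a given model. They do not show that mean sorting performs poorly on the MPL benchmarks. The exponential bases $2^{1/1000}$ and $21$ are far apart. Theorem 4.4 uses exponentially small differences between probabilities, and we leave open whether a constant-factor approximation is possible in time $2^{\mathcal O(L)}$ times a polynomial.

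## Reproducibility Statement

Section 3 specifies the decoders. Appendix A covers numerical precision and the cited hardness results. Appendix B contains the remaining proofs. No claim depends on an experiment.

## A Method Details

### A.1 Slots and numerical precision

Let $z(t)\in[0,1]$ be weights on an interval of bins, with total $Z>0$. The *greedy slots* are obtained by scanning from left to right and making each slot as long as possible subject to weight at most one. Any two consecutive slots have total weight greater than one. Summing over consecutive pairs shows that there are fewer than $2Z$ boundaries between slots. If $Z\le1$, there is one slot. We also use one slot when $Z=0$.

Both linear programs have $\mathcal O(LT^2)$ variables. In the programs and assignments, we replace each logarithm by a rational within $0.005$. For the first candidate, each of the two optimizations then loses at most $0.01L$, and $(81/4)e^{0.02}<21$. For the second candidate, zero costs remain exact and all other costs are at least one, so each optimization loses a factor of at most $1.02$. The proofs below use exact logarithms.

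### A.2 Hardness results used

ETH asserts that 3-SAT on $n$ variables has no $2^{\delta n}$-time algorithm for some $\delta>0$. Gap-ETH asserts the same for distinguishing satisfiable formulas with $\mathcal O(n)$ clauses from those in which every assignment violates a fixed positive fraction of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017). Write $\alpha(G)$ for the independence number of $G$. We use three facts.

**(H1)** On graphs of maximum degree three, approximating $\alpha$ within any factor below $95/94$ is NP-hard (Chlebík & Chlebíková, 2006).

**(H2)** Under Gap-ETH, there are constants $d,\beta>0$ such that no $2^{o(n)}$-time algorithm finds an independent set of size at least $\alpha-\beta n$ in every $n$-vertex graph of maximum degree $d$. This follows from the linear-size gap-preserving reductions of Papadimitriou & Yannakakis (1991).

**(H3)** Under ETH, Subset Sum with $m$ nonnegative integers and a target, each of $\mathcal O(m)$ bits, has no $2^{o(m)}$-time algorithm. This follows from sparsification (Impagliazzo et al., 2001) and the standard reduction from 3-SAT.

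## B Supplementary Proofs

### B.1 Posterior packing

*Proof of Lemma 3.3.* Assume $n\ge1$, and set $z(t)=\sum_{j\in S}\mathbb P(U_j=t\mid E)$. The items occupy distinct bins on $E$, so $z(t)\le1$. Also, $\sum_tz(t)=n$. The greedy slots of $z$ on $[T]$ therefore number at most $2n$.

Let $J_j$ be the intersection of $C_j$ with the slot containing $U_j$, and set $x_{jI}=\mathbb P(J_j=I\mid E)$. Each item has total weight one. The weight covering a bin is at most the conditional expected number of items in its slot, which is at most one. Thus (2) holds.

On $E$, the slots are nondecreasing along $\sigma$. Hence $J=(J_j)_{j\in S}$ takes at most $\binom{3n-1}{n}\le(27/4)^n$ values. For each possible value $I=(I_j)$, independence gives

$$\mathbb P(E)\,\mathbb P(J=I\mid E)\le\prod_{j\in S}q_j(I_j).$$

Taking negative logarithms and averaging conditionally on $E$ yields

$$\sum_{j,I}x_{jI}\ell(j,I)\le\log\frac1{\mathbb P(E)}+H(J\mid E).$$

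The entropy is at most $n\log(27/4)$. □

### B.2 Rounding

*Proof of Lemma 3.4.* Define

$$z(t)=\sum_j\sum_{I\ni t}x_{jI}\frac{q_j(t)}{q_j(I)}.$$

By (2), $z(t)\le1$. Its sum over a region $A$ is $x(A)$. Form the greedy slots separately in each region. This proves part 1. Part 2 follows from $\sum_sy_{js}=1$ and $\sum_jy_{js}=\sum_{t\in s}z(t)\le1$.

Fix a placement $(j,I)$ meeting $n(I)$ slots, and write $p_s=q_j(I\cap s)/q_j(I)$. When $p_s>0$, we have $\ell(j,s)\le\ell(j,I)+\log(1/p_s)$. Therefore

$$\sum_sp_s\ell(j,s)\le\ell(j,I)+\log n(I).$$

A region $A$ of positive load has fewer than $2x(A)$ internal slot boundaries. By (2), intervals of total weight at most one cross each boundary. Hence

$$\sum_j\sum_{I\subseteq A}x_{jI}\,n(I)\le3x(A).$$

Concavity of the logarithm gives (4). □

### B.3 The confidence-dependent bound

We first show that ordering a chain of separated items rarely pushes its ends outward.

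**Lemma B.1** (Chains of disjoint cores). *Suppose items $1,\dots,n$ have disjoint cores in increasing order. Then*

$$\mathbb P(a_1\le U_1<\cdots<U_n\le b_n)\ge\tfrac12P(1,\dots,n).$$

*Proof.* Write $P_i=P(1,\dots,i)$ and $P_0=1$. We show by induction that $P_i\ge P_{i-1}/2$. This is clear for $i=1$. If it holds for $i$, independence gives

$$\mathbb P(U_1<\cdots<U_i,\ U_i>b_i)\le P_{i-1}/8\le P_i/4. \tag{6}$$

Since $b_i<a_{i+1}$, it follows that $P_{i+1}\ge\frac34\cdot\frac78P_i\ge P_i/2$.

Thus (6) holds for $i=n$. By symmetry, the probability that the chain is ordered and $U_1<a_1$ is also at most $P_n/4$. Subtracting both probabilities from $P_n$ proves the lemma. □

*Proof of the second bound in Theorem 3.2.* Fix an optimal order $\pi^*$, and let $E^*$ be its ordering event.

**Step 1: few items are exceptional.** From $R$, repeatedly remove a pair whose order in $\pi^*$ disagrees with the order of its cores. Let $X$ consist of these items and the items outside $R$. The items outside $X$ have disjoint cores that increase along $\pi^*$.

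The set $X$ is a union of disjoint pairs. If $i$ precedes $j$ in $\pi^*$ within one of these pairs, then $a_j\le b_i$. Consequently,

$$\mathbb P(U_i<U_j)\le1-\mathbb P(U_i\ge b_i)\,\mathbb P(U_j\le a_j)\le63/64.$$

Independence of the pairs gives $p^*\le(63/64)^{|X|/2}$, so

$$|X|\le128\kappa. \tag{7}$$

If $X$ is empty, all items can use free weights, and (5) has value zero. In a zero-cost solution every region has load at most one, so the assignment also costs zero. Every item receives a home, and the output is $\pi^*$.

We may therefore assume $|X|\ge2$. Then $\kappa\ge1/64$, and absolute constants can be absorbed into $\mathcal O(\kappa)$.

**Step 2: the program has value $\mathcal O(\kappa)$.** For an outcome in $E^*$, call an item $r\notin X$ *settled* if $U_r\in K_r$. The settled items separate the other items into maximal consecutive runs of $\pi^*$. Keep the runs that meet $X$, and let $D$ be the set of their items outside $X$. Let $S$ consist of the kept runs and the settled items immediately before and after them. Then $D$ determines $S$, and $|S|\le3|X|+|D|$.

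The set $D$ is specified by the numbers of its consecutive items immediately before and after each member of $X$, counting each item once. There are thus at most $2^{d+2|X|}$ possibilities with $|D|=d$. Each has probability at most $4^{-d}$, because all its items must miss their cores. For $d_0=2|X|+\lceil\log_2(2/p^*)\rceil$, we obtain

$$\mathbb P(E^*,\ |D|>d_0)\le4^{|X|}2^{-d_0}\le p^*/2.$$

By (7), $d_0=\mathcal O(\kappa)$. Some fixed $D$ of size at most $d_0$ therefore occurs together with $E^*$ with probability $e^{-\mathcal O(\kappa)}$. Fix this $D$ and its set $S$.

On this event, no item $j\in S$ lies in the core of an item $r\notin S$, or in a gap adjacent to that core. To see this, suppose $r$ follows $j$ in $\pi^*$, and take a kept run that contains or neighbors $j$. Its right neighbor $r'$ exists, is settled, and precedes $r$. Hence $U_j\le U_{r'}\le b_{r'}$. The core $K_r$ and its adjacent gaps lie strictly to the right of $K_{r'}$. The case where $r$ precedes $j$ is symmetric.

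Each core contains at most three regions and adjoins at most two gaps. The items of $S$ thus lie in a fixed family of at most $5|S|$ regions. This also holds when $R$ is empty and there is only one region. Their regions are nondecreasing along $\pi^*$, which leaves at most $2^{6|S|}$ possibilities. Some fixed choice $(C_j)_{j\in S}$ consequently occurs, with $S$ correctly ordered, with probability $e^{-\mathcal O(\kappa)}$.

Apply Lemma 3.3 to $S$ and these regions, and use its packing as the paid weights. Give each $r\notin S$ equal free weights on its homes, summing to one. Those homes avoid every $C_j$, so the combined packing is feasible. By (3) and $|S|=\mathcal O(\kappa)$, its value in (5) is $\mathcal O(\kappa)$.

**Step 3: rounding loses a constant factor.** Let $(x,f)$ be optimal, and let $y$ be the fractional matching of Lemma 3.4. A region of total load at most one is a single slot. Its free weight still costs zero, and its paid weight costs no more than before.

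A region $A$ of total load greater than one has more than one bin. Its free load $f(A)$ is therefore at most $1/2$, and so $f(A)<x(A)$. Free placements have $\ell\le\log4$. By (4), the assignment cost of $y$ in $A$ is at most

$$\sum_{j}\sum_{I\subseteq A}x_{jI}\ell(j,I)+f(A)\log4+\bigl(x(A)+f(A)\bigr)(1+\log3)
\le6\sum_j\sum_{I\subseteq A}x_{jI}\bigl(1+\ell(j,I)\bigr).$$

The integral assignment $(I_j)$ thus costs $\mathcal O(\kappa)$. If $Y$ is the set of items not assigned one of their homes, then

$$|Y|+\sum_{j\in Y}\ell(j,I_j)=\mathcal O(\kappa). \tag{8}$$

**Step 4: the output is probable.** Split the items outside $X\cup Y$ into maximal consecutive runs $\rho_1,\dots,\rho_v$ of $\widehat\pi$. We have $v\le|X\cup Y|+1$. Both $\widehat\pi$ and $\pi^*$ order these items by their cores, so independence gives $\prod_iP(\rho_i)\ge p^*$.

The probability that $\rho_i$ is ordered and its first and last items lie in their assigned homes is at least $P(\rho_i)/32$. For runs of length at most two, this follows from the home masses. For longer runs, apply Lemma B.1 to the interior, whose order has probability at least $P(\rho_i)$. Then place the two end items in their homes, independently, with probability at least $1/16$.

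If these events hold for all runs and $U_j\in I_j$ for all $j\in X\cup Y$, the scores follow $\widehat\pi$. The events involve disjoint sets of items. Since items in $X\setminus Y$ have homes,

$$P(\widehat\pi)\ge32^{-v}\,p^*\,4^{-|X|}\prod_{j\in Y}q_j(I_j)\ge e^{-\mathcal O(\kappa)}p^*$$

by (7) and (8). □

### B.4 Sampling and block search

*Proof of Proposition 3.5.* For (a), sample the scores $N$ times, evaluate every strict order that appears, and keep the best. A fixed optimal order is missed with probability $(1-p^*)^N$.

For (b), let $b=\lceil L/\log_2L\rceil$. Split an optimal order into $m\le\lceil\log_2L\rceil$ consecutive blocks of at most $b$ items. The last bins of the first $m-1$ blocks have at most $T^{m-1}$ joint values. Hence there are cutpoints $0=t_0<\cdots<t_m=T$ for which

$$\prod_{i=1}^m\mathbb P\bigl(\text{block }i\text{ is ordered inside }(t_{i-1},t_i]\bigr)\ge p^*/T^{m-1}.$$

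Every product of this form is at most the probability of the concatenated order. We maximize it by dynamic programming over the set of items used and the last cutpoint. There are at most $2^L(T+1)$ states. Each has at most $2L^bT\le2LT\,2^L$ transitions, whose weights are computed by the MPL recurrence. □

### B.5 Sorting and pairwise decoders

*Proof of Proposition 4.1.* For (a), let $\mu$ be uniform on the $m$ even bins, and let $\delta_t$ be the point mass at $t$. For $i\in[m]$, consider the three distributions $\delta_{2i-1},\delta_{2i+1},\mu$. Placing $\mu$ first or last gives

$$p^*\ge\frac{\max\{i-1,m-i\}}m\ge\frac{m-1}{2m}.$$

We may index the items so that ties in $\phi$ are broken as we wish. If $\phi(\delta_{2i-1})\ge\phi(\delta_{2i+1})$ for some $i$, the decoder reverses these point masses and obtains probability zero.

Otherwise, $\phi$ increases along the odd bins. If $\phi(\mu)$ is below all these values or above all of them, taking $i=1$ or $i=m$, respectively, again gives probability zero. In the remaining case, some $i$ makes the decoder place $\mu$ in the middle. That order has probability $1/m$.

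For (b), choose a permutation $\rho$ and give item $\rho(i)$ mass $1/2$ on bins $i$ and $2L+1-i$. For any pair, the outer item is first with probability $1/2$. The decoder's input is therefore independent of $\rho$. For uniform $\rho$, every fixed order has average probability $1/L!$, so some $\rho$ gives the stated upper bound. The event that every item takes its lower bin shows that $p^*\ge2^{-L}$. □

### B.6 Hardness of approximation

*Proof of Theorem 4.2.* Consider a graph whose vertices are listed so that consecutive vertices are nonadjacent. A disjoint union of at least two copies of any graph has such a list, obtained by cycling through the copies.

**Construction.** Create one item for each vertex and one for each edge. Give the vertices consecutive zones of bins in the listed order. The zone of $v$ contains a bin for $v$, then one bin for each incident edge, and then a second bin for $v$. Every item has mass $1/2$ on each of its two bins. This is a coin instance.

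An outcome sends each edge to the zone of one endpoint. The order reveals that endpoint, because some third vertex has its zone between the two. If a vertex receives an edge, the order also reveals which bin the vertex took. If it receives none, either bin gives the same order.

Let $I(\pi)$ be the set of vertices receiving no edge. Every order of positive probability then satisfies

$$P(\pi)=2^{|I(\pi)|-L}. \tag{9}$$

The set $I(\pi)$ is independent. Conversely, all edges can be sent away from any given independent set. Hence $p^*=2^{\alpha-L}$, and an order of regret $\Delta$ yields an independent set of size $\alpha-\Delta/\log2$.

**The explicit factor.** Apply the construction to two copies of a graph of maximum degree three. If their union has $n$ vertices and independence number $\alpha$, then $L\le5n/2\le10\alpha$. An approximation within $2^{L/1000}$ yields an independent set of size at least $0.99\alpha$. Its restriction to the better copy is a $100/99$ approximation for the original graph. This is NP-hard by (H1).

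**A prescribed budget.** Let $G$ have $n$ vertices and maximum degree $d$. Set

$$L_0=2(|V(G)|+|E(G)|)\le(2+d)n,\qquad k'(L)=\min\{L,k(L)\}.$$

Choose the least $L$ with $k'(L)\ge L_0$, and put $s=\lfloor k'(L)/L_0\rfloor$. Apply the construction to $2s$ copies of $G$, using $sL_0$ items. Append isolated vertices until there are $L$ items. They do not change $p^*$, so $\kappa\le sL_0\log2\le k(L)$.

Suppose the regret is at most $ck'(L)\le2csL_0$. By (9), in some copy of $G$ we obtain an independent set of size at least

$$\alpha(G)-\frac{c(2+d)n}{\log2}.$$

In case (a), $L$ is polynomial in $n$. Taking $d=3$ and using $\alpha(G)\ge n/4$ contradicts (H1) for small enough $c$. In case (b), the inequality $k'(L-1)<L_0$ implies $L=2^{o(n)}$. This contradicts (H2) for small enough $c$. □

### B.7 Hardness of exact decoding

*Proof of Theorem 4.4.* We use the following assignment problem. Given nonnegative integers $w_{ix}$ for $i,x\in[n]$ and a target $B\ge0$, decide whether some permutation $\sigma$ satisfies

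$$W(\sigma):=\sum_{i=1}^nw_{i,\sigma(i)}=B. \tag{10}$$

**Step 1: reduction from Subset Sum.** Given $m$ integers as in (H3), let $n=2^b$ be the least power of two with $nb\ge m$. Then $n\log n=\Theta(m)$. Pad with zeros and divide the integers into $n$ groups of size $b$.

A subset chooses one label in $\{0,1\}^b$ for each group. Enumerate all multisets $\{y_1,\dots,y_n\}$ of $n$ labels. There are $\binom{2n-1}{n}\le4^n$ of them. For each, let $w_{ix}$ be the sum selected from group $x$ by $y_i$. Subset Sum has a solution exactly when (10) is solvable for one of these multisets.

An $n^{o(n)}$-time algorithm for these instances would solve Subset Sum in time $4^nn^{o(n)}=2^{o(m)}$. It therefore suffices to reduce (10) to decoding with $L=3n$.

**Step 2: the score distributions.** Set $M=\max\{1,B,n\max_{i,x}w_{ix}\}$ and

$$\lambda=\frac1{100\,n^{n+1}},\qquad \varepsilon=\frac{\lambda^{3n}}{100M^3},\qquad \Lambda=\sum_{h=0}^{3n}\lambda^h,\qquad \eta=\frac{\Lambda\varepsilon\lambda^{-3n}}{1-\varepsilon B},$$

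$$g_{ix}=1-\varepsilon w_{ix}+\tfrac12\varepsilon^2w_{ix}^2.$$

These choices give $\eta w_{ix}\le1$. Any product of $n$ of the $g_{ix}$ lies in $[0.99,1]$.

The items are $n$ *movable* items $x\in[n]$ and $2n$ *guards* $l_i,r_i$. Gadget $i$ consists of the following bins and groups of bins, from left to right:

$$l_i^-,\quad A_i^-,\quad r_i^-,\quad F_i,\quad l_i^+,\quad A_i^+,\quad r_i^+.$$

The group $A_i^-$ has $2n$ bins, owned in order by the movable items $1,\dots,n,n,\dots,1$. Each of $F_i$ and $A_i^+$ has one bin per movable item. Concatenate the gadgets, and then interchange each adjacent pair $r_i^+,l_{i+1}^-$. Assign the following weights.

| Item | Location | Weight |
|---|---|---|
| Guard | Its minus bin | $1$ |
| Guard | Its plus bin | $\lambda$ |
| Movable $x$ | Each of its two bins in $A_i^-$ | $g_{ix}/2$ |
| Movable $x$ | Its bin in $A_i^+$ | $\lambda g_{ix}$ |
| Movable $x$ | Its bin in $F_i$ | $\eta\lambda^{3i-1}w_{ix}g_{ix}$ |

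Normalize each item's weights to sum to one. This multiplies every path weight by the same constant. The instance is tie-free, has $4n^2+4n$ bins, and has masses of polynomial bit length.

**Step 3: an optimal order encodes an assignment.** For a permutation $\sigma$, define

$$\pi_\sigma=(l_1,\sigma(1),r_1,\ \dots,\ l_n,\sigma(n),r_n).$$

Let $E^-$ be the event that every item takes a minus bin. Each item fails to do so with probability at most $2\lambda$. Hence $\mathbb P(E^-)\ge1-0.06\,n^{-n}$. Put $Z=\prod_x(\sum_ig_{ix})^{-1}\ge n^{-n}$.

Conditionally on $E^-$, every $\pi_\sigma$ has probability at least $0.99Z$. Any other possible order determines the gadget of each movable item and puts two of them in the same gadget. Given the gadgets, either relative order of those two items has probability $1/2$. Such an order therefore has conditional probability at most $Z/2$.

Unconditionally, each $\pi_\sigma$ has probability at least $0.94\cdot0.99Z$, while every other order has probability at most $0.56Z$. Every optimal order thus has the form $\pi_\sigma$.

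**Step 4: the path sum.** In a path following $\pi_\sigma$, item $\sigma(i)$ lies in $A_i^-$, $F_i$, or $A_i^+$. By the bin order, an item in a minus bin can be followed by any option of the next item. An item in $F_i$ or in a plus bin can be followed only by a plus option.

There are consequently two kinds of paths:

- The last $h$ items take plus bins and the others take minus bins, for some $0\le h\le3n$. These paths have total weight $\lambda^h\prod_ig_{i,\sigma(i)}$.
- Item $\sigma(i)$ lies in $F_i$, all earlier items take minus bins, and the $3(n-i)+1$ later items take plus bins. These paths have total weight $\eta\lambda^{3n}w_{i,\sigma(i)}\prod_{i'}g_{i',\sigma(i')}$.

Summing gives, with proportionality constants independent of $\sigma$,

$$P(\pi_\sigma)\ \propto\ \bigl(\Lambda+\eta\lambda^{3n}W(\sigma)\bigr)\prod_ig_{i,\sigma(i)}
\ \propto\ \bigl(1+\varepsilon(W(\sigma)-B)\bigr)\prod_ig_{i,\sigma(i)}. \tag{11}$$

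**Step 5: the maximum detects the target.** For $0\le u\le0.01$, Taylor's theorem gives $0\le\log(1-u+u^2/2)+u\le u^3$. Write $\xi_\sigma=\varepsilon(W(\sigma)-B)$, so that $|\xi_\sigma|\le0.01$. Equation (11) becomes

$$\log P(\pi_\sigma)=\text{constant}+\log(1+\xi_\sigma)-\xi_\sigma+e_\sigma,\qquad 0\le e_\sigma\le(\varepsilon M)^3\le\frac{\varepsilon^2}{100}.$$

If $W(\sigma)=B$, the term $\log(1+\xi_\sigma)-\xi_\sigma$ is zero. Otherwise, integrality gives $|\xi_\sigma|\ge\varepsilon$, and this term is at most $-\varepsilon^2/4$.

Thus, whenever (10) has a solution, every most probable order encodes one. Decoding the instance and checking $W(\sigma)=B$ decides (10). Step 1 and (H3) complete the proof. □
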